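# The Proximal Average: The Inverse Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal average of finitely many convex functions depends on a positive parameter. We ask whether these averages determine the functions and their weights, up to the unavoidable ambiguity of families with the same weighted union of subdifferential graphs. On the real line we give a complete answer: recovery fails exactly when this union contains two parallel lines or the eigenvalue curve of a noncommuting symmetric matrix pencil. For equally weighted pairs on the line, we characterize the sets of parameters that distinguish all such pairs. Four parameters never do, and five generic ones do. In every finite dimension, Baire-generic families can be recovered.

**2020 Mathematics Subject Classification:** Primary 52A41; Secondary 15A22, 26E60, 44A12, 47H05, 90C25.

**Keywords:** Convex function, geometric tomography, hyperbolic polynomial, inverse problem, matrix pencil, Moreau envelope, proximal average.

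## 1 Overview

Suppose that finitely many convex functions have been averaged and that we are shown only the result. Can we tell which functions went in, and with which weights? For the arithmetic average we plainly cannot. The *proximal average*, which originates in [2], offers more data. Bauschke, Goebel, Lucet, and Wang [1] equipped it with a parameter $\mu>0$, so that it traces out a whole curve $\mu\mapsto p_\mu(\boldsymbol f,\boldsymbol\lambda)$ from the arithmetic to the epigraphical average.

A first test is encouraging. If $f_i(x)=\alpha_ix^2/2$ with distinct $\alpha_i>0$, then the curve encodes $\sum_i\lambda_i/(\alpha_i+\mu^{-1})$ (see [1, Example 4.5]), and hence all the $\alpha_i$ and $\lambda_i$. A second test is not. If $f_i(x)=b_ix$, then the curve retains only the weighted mean and variance of the $b_i$. Which of these examples shows the rule?

*The purpose of this paper is to find out what the proximal averages of a family remember about it.* Up to an additive constant, they depend only on the *weighted graph* $\sum_i\lambda_i\mathbf 1_{\operatorname{gra}\partial f_i}$. We call a family *identifiable* if its averages determine this graph among all finite weighted families. We prove the following, without smoothness or growth assumptions.

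- On $\mathbb R$, all coincidences of proximal averages come from eigenvalues of symmetric matrix pencils (Theorem 4.2). This gives an exact criterion for identifiability (Theorem 5.1).
- On $\mathbb R$, we characterize the sets of parameters that distinguish the weighted graphs of equally weighted pairs (Theorem 6.4). No set of four parameters does, and no finite set of rational parameters does, but $\{1,2,3,4,\pi\}$ does.
- On $\mathbb R^d$, generic families are identifiable. If $d\ge2$, then generically the individual functions are determined up to additive constants (Theorem 7.2 and Corollary 7.3).

Later work on the proximal average treats integral and composite versions (see, e.g., [3, 4]), and determination results for a single convex function can be found in [12, 14]. To our knowledge, the present question has not been studied. Its closest relatives are the converse of Abel's theorem and Hammer's X-ray problem; Remarks 4.5 and 6.7 say what we borrow from them.

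Sections 2 and 3 fix notation and gather tools. Section 4 classifies the families on the line with the same averages, and Section 5 derives the identifiability criterion. Pairs are treated in Section 6, and generic families in the final Section 7.

## 2 Standing Assumptions and Notation

Throughout, $X=\mathbb R^d$, $\mathsf q=\frac12\|\cdot\|^2$, and $\Gamma(X)$ is the set of proper lower semicontinuous convex functions on $X$, with the epi-topology. A *family* $(\boldsymbol f,\boldsymbol\lambda)$ consists of finitely many $f_i\in\Gamma(X)$ and strictly positive weights $\lambda_i$ with sum $1$. Its proximal average with parameter $\mu>0$ is
$$p_\mu(\boldsymbol f,\boldsymbol\lambda)(x)=\inf_{\sum\lambda_ix_i=x}\ \sum_i\lambda_i\big(f_i(x_i)+\mu^{-1}\mathsf q(x_i)\big)-\mu^{-1}\mathsf q(x).$$
We omit $\boldsymbol\lambda$ when the weights are equal. We write
$$e_\mu f(y)=\min_x\big(f(x)+\mu^{-1}\mathsf q(y-x)\big),\qquad V_\mu f=\nabla e_\mu f,\qquad \ell_\mu(x,v)=x+\mu v.$$

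The *weighted graph* of a family is the function $m_{\boldsymbol f,\boldsymbol\lambda}=\sum_i\lambda_i\mathbf 1_{\operatorname{gra}\partial f_i}$ on $X\times X$, where $\mathbf 1_C$ is $1$ on $C$ and $0$ elsewhere. Two families are *equivalent* if their weighted graphs are equal. A family is *identifiable* if it is equivalent to every family, of any size, that has the same proximal averages for all $\mu>0$.

When comparing $(\boldsymbol f,\boldsymbol\lambda)$ with $(\boldsymbol g,\boldsymbol\kappa)$, we form the lists $(h_k)=(\boldsymbol f,\boldsymbol g)$ and $(c_k)=(\boldsymbol\lambda,-\boldsymbol\kappa)$, and set
$$m=\sum_kc_k\mathbf 1_{\operatorname{gra}\partial h_k},\qquad \Delta(y,\mu)=\sum_kc_k\,e_\mu h_k(y),\qquad \nu_y=\sum_kc_k\,\delta_{V_1h_k(y)}.\tag{1}$$
Here $\delta_v$ is the unit point mass at $v$.

## 3 Auxiliary Results

**Fact 3.1** *Let $f\in\Gamma(X)$ and $\mu>0$. Then the following hold.*

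(i) *$(x,v)\in\operatorname{gra}\partial f$ if and only if $V_\mu f(x+\mu v)=v$, in which case $e_\mu f(x+\mu v)=f(x)+\mu\mathsf q(v)$. The map $\ell_\mu$ is a homeomorphism from $\operatorname{gra}\partial f$ onto $X$.*

(ii) *$(y,\mu)\mapsto e_\mu f(y)$ is continuously differentiable, and $\partial_\mu e_\mu f=-\mathsf q\circ V_\mu f$.*

(iii) *$e_\mu$ is injective on $\Gamma(X)$, and $e_1$ is a homeomorphism onto*
$$\mathcal E=\{u\colon X\to\mathbb R\mid u\text{ and }\mathsf q-u\text{ are convex}\},$$
*equipped with locally uniform convergence. The maps $V_1f$ are nonexpansive. When $X=\mathbb R$, they are exactly the nondecreasing nonexpansive functions.*

(iv) *$e_\mu p_\mu(\boldsymbol f,\boldsymbol\lambda)=\sum_i\lambda_ie_\mu f_i$.*

*Proof.* For (i)–(iii), see [12] and [13, Theorems 2.26 and 7.37]. The derivative in $\mu$ is obtained by differentiating the minimum that defines $e_\mu f$, whose minimizer is unique and continuous in $(y,\mu)$. Item (iv) is [1, Theorem 6.2(i)]. ■

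Consequently, for $c\in\mathbb R$,
$$p_\mu(\boldsymbol f,\boldsymbol\lambda)=p_\mu(\boldsymbol g,\boldsymbol\kappa)+c\quad\Leftrightarrow\quad\Delta(\cdot,\mu)\equiv c.\tag{2}$$
The next result explains why we work up to equivalence.

**Proposition 3.2** *The proximal averages of equivalent families differ by a constant independent of $\mu$.*

*Proof.* By Fact 3.1(i), every function $\phi$ on $X$ satisfies
$$\sum_kc_k\,\phi\big(V_\mu h_k(y)\big)=\sum_vm(y-\mu v,v)\,\phi(v).\tag{3}$$
If $m=0$, then taking $\phi=\operatorname{Id}$ and $\phi=\mathsf q$ shows that $\Delta$ has zero derivative. Now use (2). ■

For the rest of this section, $X=\mathbb R$. The *moments* $M_j(y,\mu)=\sum_kc_k(V_\mu h_k(y))^j$ depend only on $m$, by (3), and
$$M_0=0,\qquad M_1=\partial_y\Delta,\qquad M_2=-2\,\partial_\mu\Delta.\tag{4}$$
Moreover,
$$\text{the sign of }V_\mu f(x+\mu v)-v\text{ does not depend on }\mu,\tag{5}$$
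because this continuous function of $\mu$ vanishes either everywhere or nowhere.

**Lemma 3.3 (rearrangement)** *Suppose that a finite sum $\sum_kc_k\mathbf 1_{\operatorname{gra}\partial h_k}$, with $h_k\in\Gamma(\mathbb R)$ and real $c_k$ adding up to $1$, is nonnegative. Then it is the weighted graph of a family.*

*Proof.* Here $\nu_y=\sum_kc_k\delta_{V_1h_k(y)}$ is a probability measure. Let $0=t_0<\dots<t_s=1$ be the subset sums of the $c_k$ that lie in $[0,1]$. The distribution function of $\nu_y$ takes no other values. Hence there is a unique $w_j(y)$ with
$$\nu_y\big(]{-\infty},w_j(y)[\big)\le t_{j-1}<t_j\le\nu_y\big(]{-\infty},w_j(y)]\big),$$
and $\nu_y=\sum_j(t_j-t_{j-1})\delta_{w_j(y)}$.

For $y'$ near $y$, the points $V_1h_k(y')$ form clusters around the points $V_1h_k(y)$, with unchanged total masses. Thus $w_j(y')=V_1h_k(y')$ for some $k$ with $V_1h_k(y)=w_j(y)$. So $w_j$ is continuous, with Dini derivatives in $[0,1]$. By Fact 3.1(iii), $w_j=V_1g_j$ for some $g_j\in\Gamma(\mathbb R)$. Give $g_j$ the weight $t_j-t_{j-1}$. ■

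The following deep result is the Helton–Vinnikov theorem, in the form conjectured by Lax.

**Fact 3.4** *Let $D\in\mathbb R[y,v]$ have total degree $r$ and be monic of degree $r$ in $v$. Suppose that $D(y,\cdot)$ has only real roots for every real $y$. Then $D=\det(v\operatorname{Id}-yA-B)$ for some real symmetric $r\times r$ matrices $A$ and $B$.*

*Proof.* By continuity of roots, the homogenization of $D$ is hyperbolic in the direction of $v$. Apply [7] and [9]. ■

**Fact 3.5** *Let $a_k=\sum_\zeta\zeta^kP_\zeta(k)$ be a nonempty finite sum over distinct nonzero complex numbers $\zeta$, with nonzero polynomials $P_\zeta$. If $a_k\ge0$ for all $k\ge0$, then $\rho=\max|\zeta|$ is one of the $\zeta$, and $P_\rho$ has a positive leading coefficient.*

*Proof.* The series $\sum_{k\ge0}a_ks^k$ is a rational function with poles $1/\zeta$. By Pringsheim's theorem [5, Theorem IV.6], $1/\rho$ is a pole. Multiply by $(1-\rho s)^{1+\deg P_\rho}$ and let $s\uparrow1/\rho$ to obtain the sign. ■

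## 4 Matrix Pencils and Families with the Same Averages

In Sections 4–6 we assume that $X=\mathbb R$.

**Definition 4.1 (pencil)** *A* pencil *of size $r$ is a pair $(A,B)$, where $A=\operatorname{diag}(a_1,\dots,a_r)$ with each $a_i\in[0,1]$ and $B=(b_{ij})$ is real symmetric. Its* spectral polynomial *is*
$$Q(x,v)=\det\big(v\operatorname{Id}-(x+v)A-B\big),$$
*and its* spectral curve *is the real zero set of $Q$. We write $m_Q(x,v)$ for the multiplicity of $v$ as an eigenvalue of $(x+v)A+B$.*

Direct sums of pencils correspond to products of polynomials, and $m_{QQ'}=m_Q+m_{Q'}$.

By Weyl's inequalities, the ordered eigenvalues of $yA+B$ are nondecreasing nonexpansive functions of $y$. They therefore equal $V_1s_1,\dots,V_1s_r$ for certain $s_i\in\Gamma(\mathbb R)$, and $m_Q=\sum_i\mathbf 1_{\operatorname{gra}\partial s_i}$.

Put $k_i=1+(\mu-1)a_i>0$ and $K=\operatorname{diag}(k_i)$. On the line $x+\mu v=y$, the matrix defining $Q$ equals $vK-(yA+B)$. Thus the $V_\mu s_i(y)$ are the eigenvalues of $K^{-1/2}(yA+B)K^{-1/2}$, with multiplicity. Their power sums $T_j^Q(y,\mu)$ satisfy
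$$T_0^Q=r,\qquad T_1^Q=\sum_i\frac{ya_i+b_{ii}}{k_i},\qquad T_2^Q=\sum_i\frac{(ya_i+b_{ii})^2}{k_i^2}+\sum_{i\ne j}\frac{b_{ij}^2}{k_ik_j}.\tag{6}$$
In view of (4), proximal averages see the off-diagonal entries of $B$ only through their squares. Pencils turn out to be the only source of ambiguity.

**Theorem 4.2 (classification)** *For two families $(\boldsymbol f,\boldsymbol\lambda)$ and $(\boldsymbol g,\boldsymbol\kappa)$ in $\Gamma(\mathbb R)$, the following are equivalent.*

(i) *There is $c\in\mathbb R$ such that $p_\mu(\boldsymbol f,\boldsymbol\lambda)=p_\mu(\boldsymbol g,\boldsymbol\kappa)+c$ for all $\mu>0$.*

(ii) *There is $c\in\mathbb R$ such that this equality holds on a set of parameters with an accumulation point in $]0,+\infty[$.*

(iii) *There are finitely many, possibly no, distinct spectral polynomials $Q_l$, irreducible over $\mathbb R$, and nonzero reals $\gamma_l$ such that*
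$$m_{\boldsymbol f,\boldsymbol\lambda}-m_{\boldsymbol g,\boldsymbol\kappa}=\sum_l\gamma_lm_{Q_l}\qquad\text{and}\qquad\sum_l\gamma_lT_j^{Q_l}\equiv0\quad(j=0,1,2).\tag{7}$$

*Proof.* The implication (iii)$\Rightarrow$(i) follows from (2)–(4), and (i)$\Rightarrow$(ii) is clear. It suffices to prove (ii)$\Rightarrow$(iii) when the accumulation point is $1$. Indeed, the identity $e_\mu(\alpha h)=\alpha e_{\alpha\mu}h$ then gives (ii)$\Rightarrow$(i) in general, and (i) implies (ii) with accumulation point $1$. Adding $c$ to every $g_j$, we may also take $c=0$.

*Step 1: the moments are polynomials.* Let
$$W(x,v)=\sum\{c_k\mid v<V_\mu h_k(x+\mu v)\},$$
the sum being over the indices $k$ that satisfy the inequality. By (5), $W$ does not depend on $\mu$. Since $\sum_kc_k=0$, the function $v\mapsto W(y-\mu v,v)$ vanishes outside the convex hull of the points $V_\mu h_k(y)$, and
$$\int W(y-\mu v,v)\,v^{j-1}\,dv=\tfrac1jM_j(y,\mu)\qquad(j\ge1).$$
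For $\varphi\in C_c^\infty(\mathbb R)$, put $\Phi(\mu)=\int\Delta(y,\mu)\varphi(y)\,dy$. By (4),
$$\Phi'(\mu)=-\iint W(x,v)\,v\,\varphi(x+\mu v)\,dx\,dv.$$
Locally in $\mu>0$, the integrand is supported in a fixed compact set. Hence $\Phi$ is $C^\infty$, and
$$\Phi^{(j-1)}(\mu)=-\tfrac1j\int M_j(y,\mu)\,\varphi^{(j-2)}(y)\,dy\qquad(j\ge2).\tag{8}$$
The zeros of $\Phi$ accumulate at $1$, so $\Phi$ and all its derivatives vanish there. Write $M_j=M_j(\cdot,1)$. Since $\varphi$ is arbitrary, (4) and (8) give
$$M_0=M_1=M_2=0,\qquad M_j\in\mathbb R[y]\ \text{ and }\ \deg M_j\le j-3\quad(j\ge3).\tag{9}$$

*Step 2: the support of $m$ is algebraic.* Let $r$ be the largest number of atoms of the signed measures $\nu_y$. If $r=0$, then $m=0$ and we are done. Otherwise, consider the polynomial $\det(M_{i+j}(y))_{0\le i,j<r}$. It vanishes when $\nu_y$ has fewer than $r$ atoms. When $\nu_y$ has $r$ atoms, it is the product of their masses and a squared Vandermonde determinant. Thus $\nu_y$ has $r$ atoms for all but finitely many $y$.

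For those $y$, let $D(y,\cdot)$ be the monic polynomial of degree $r$ whose roots are the atoms. Its coefficients solve the nonsingular linear system $\int v^iD(y,v)\,d\nu_y(v)=0$, $0\le i<r$. Hence $D\in\mathbb R(y)[v]$, and $D$ is squarefree. Likewise,
$$N(y,v)=\int\frac{D(y,v)-D(y,w)}{v-w}\,d\nu_y(w)$$
belongs to $\mathbb R(y)[v]$, and the mass of an atom $w$ is $N(y,w)/\partial_vD(y,w)$.

Each mass is one of the finitely many nonzero subset sums $\gamma$ of the $c_k$. Therefore $D$ divides $\prod_\gamma(N-\gamma\partial_vD)$ for all but finitely many $y$, and hence in $\mathbb R(y)[v]$. Each monic irreducible factor $D_l$ of $D$ thus divides $N-\gamma_l\partial_vD$ for some real $\gamma_l\ne0$. We conclude that, for all but finitely many $y$,
$$\nu_y=\sum_l\gamma_l\sum_{w\colon D_l(y,w)=0}\delta_w.\tag{10}$$

*Step 3: the $D_l$ are polynomials.* Work in a splitting field of $D$ over $\mathbb R(y)$. By (10), $M_j=\sum_l\gamma_l\sum_{D_l(w)=0}w^j$ in this field. Fix a root $w$ of $D_l$ and write $D/(v-w)=\sum_id_iv^i$. Then
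$$\gamma_l\,\partial_vD(w)\,w^j=\sum_id_iM_{i+j}\qquad(j\ge0).$$
By (9), all powers of $w$ lie in one finitely generated module over the Noetherian ring $\mathbb R[y]$. So $w$ is integral over $\mathbb R[y]$. This ring is integrally closed, and so the minimal polynomial $D_l$ of $w$ belongs to $\mathbb R[y][v]$.

By continuity of roots, (10) now holds for every real $y$, with roots counted with multiplicity. For the same reason, every root of $D_l(y,\cdot)$ is one of the $V_1h_k(y)$.

*Step 4: the pencils.* These roots are real and are $O(1+|y|)$. Hence the total degree of $D_l$ equals its degree in $v$. Fact 3.4 gives $D_l=\det(v\operatorname{Id}-yA_l-B_l)$, and we may take $A_l$ diagonal. Its entries are limits of roots divided by $y$, as $y\to+\infty$. They lie in $[0,1]$ because $0\le V_1h_k(y)-V_1h_k(0)\le y$ for $y\ge0$. Thus $Q_l(x,v)=D_l(x+v,v)$ is a spectral polynomial, and (10) is the first identity in (7).

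By (3), $M_j(y,\mu)=\sum_l\gamma_lT_j^{Q_l}(y,\mu)$. By (6) and (8), $\Phi$ is real analytic on $]0,+\infty[$. It vanishes to infinite order at $1$, so $\Phi\equiv0$. Hence $\Delta\equiv0$, and (4) gives the remaining identities in (7). ■

**Corollary 4.3 (equal weights)** *Let $\boldsymbol f,\boldsymbol g\in\Gamma(\mathbb R)^n$ carry equal weights and be inequivalent. Then Theorem 4.2(i) holds if and only if $nm=m_Q-m_{\widetilde Q}$ for spectral polynomials $Q,\widetilde Q$ of the same degree $r$ with*
$$3\le r\le n\qquad\text{and}\qquad\deg(Q-\widetilde Q)\le r-3.$$
*In particular, it never holds for $n\le2$.*

*Proof.* Suppose that Theorem 4.2(i) holds. By Step 2, each $n\gamma_l$ is an integer. Set $Q=\prod_{\gamma_l>0}Q_l^{n\gamma_l}$ and $\widetilde Q=\prod_{\gamma_l<0}Q_l^{-n\gamma_l}$. Their degrees are the masses of the positive and negative parts of $n\nu_y$ for almost every $y$, so they have a common value $r\le n$.

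With $y=x+v$, we have $\log(Q/\widetilde Q)=-n\sum_{j\ge1}M_j(y)v^{-j}/j$ as formal series in $1/v$. By (9), each monomial in this series has total degree at most $-3$. The same is then true of $Q/\widetilde Q-1$. Hence $\deg(Q-\widetilde Q)\le r-3$, and $r\ge3$ because $Q\ne\widetilde Q$.

Conversely, the degree condition shows that $Q(y-\mu v,v)$ and $\widetilde Q(y-\mu v,v)$ share their three leading coefficients in $v$. Thus $T_j^Q=T_j^{\widetilde Q}$ for $j\le2$, and (2)–(4) apply. ■

**Example 4.4** Let $A=\operatorname{diag}(\frac14,\frac12,\frac34)$, and let $B$ have zeros on the diagonal and ones elsewhere. The spectral polynomials of $(A,B)$ and $(A,-B)$ differ by the constant $4$. After adjusting an additive constant, we obtain two triples of convex functions with identical proximal averages for every $\mu$. Yet no subdifferential graph of one triple meets any graph of the other.

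**Remark 4.5 (some history)** The passage from sums over intersections with lines to algebraic curves is the converse of Abel's theorem; see [17, 8], and the related trace test [10]. It is used in [11, Section 4.7] to study the uniqueness of sums of holomorphic solutions of Burgers' equation. The use of Hankel determinants in Step 2 goes back to Kronecker, and a moment approach to Abel's converse appears in [16]. Step 3 is a form of Fatou's lemma on rational series.

Our curves are merely Lipschitz, may overlap, and carry real weights of both signs, and only a convergent sequence of directions is available. Step 1 handles these difficulties. Monotonicity then leads to the pencils, which make the next theorem possible.

## 5 Identifiability on the Real Line

**Theorem 5.1 (identifiability)** *Let $(\boldsymbol f,\boldsymbol\lambda)$ be a family in $\Gamma(\mathbb R)$ and set $G=\bigcup_i\operatorname{gra}\partial f_i$. Then the following are equivalent.*

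(i) *$(\boldsymbol f,\boldsymbol\lambda)$ is not identifiable.*

(ii) *$G$ contains two distinct parallel lines or the zero set of an irreducible spectral polynomial of degree at least two.*

(iii) *$G$ contains two distinct parallel lines or the spectral curve of a pencil with $AB\ne BA$.*

*In particular, identifiability does not depend on the weights.*

*Proof.* (i)$\Rightarrow$(ii): Theorem 4.2 provides a nonempty representation (7). Distinct $Q_l$ have only finitely many common zeros, spectral curves have no isolated points, and $G$ is closed. Hence the curves with $\gamma_l>0$ lie in $G$. Suppose that (ii) fails. Then these curves are pairwise nonparallel lines, coming from pencils of size one.

Let $(A,B)$ be the direct sum of all the pencils in (7). Let $\omega_i$ be the coefficient $\gamma_l$ of the block that contains the index $i$. With $t=\mu-1$, the identities for $j=0,1$ in (7) yield
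$$\sum_i\frac{\omega_i}{1+ta_i}=0=\sum_i\frac{\omega_ib_{ii}}{1+ta_i}\qquad(t>-1).$$
The functions $1/(1+ta)$ are linearly independent. So for each value $a$ on the diagonal of $A$,
$$\sum_{i\colon a_i=a}\omega_i=0=\sum_{i\colon a_i=a}\omega_ib_{ii}.\tag{11}$$
Consequently, exactly one index $i$ has $a_i=a$ and $\omega_i>0$. Denote its entry $b_{ii}$ by $b(a)$. The identity for $j=2$ at $(y,\mu)=(0,1)$, combined with (11), reads
$$\sum_i\omega_i\Big(\big(b_{ii}-b(a_i)\big)^2+\sum_{j\ne i}b_{ij}^2\Big)=0.$$
The terms with $\omega_i>0$ vanish, and therefore so do all the others. A block with negative coefficient is thus diagonal, hence of size one by irreducibility, and equal to a block with positive coefficient. This contradicts the distinctness of the $Q_l$.

(ii)$\Rightarrow$(iii): If $A$ and $B$ commute, then the spectral polynomial is a product of real linear factors.

(iii)$\Rightarrow$(i): A line of negative slope meets $G$ in a finite set. So two parallel lines in $G$ have the form $v=a(x+v)+b\pm s$, with $a\in[0,1]$ and $s\ne0$. They form the spectral curve of $A=a\operatorname{Id}$ and $B=\left(\begin{smallmatrix}b&s\\s&b\end{smallmatrix}\right)$. In either case of (iii), then, $G$ contains the spectral curve of a pencil $(A,B_0+B_1)$, where $B_0$ is diagonal and $B_1\ne0$ has zero diagonal.

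Let $m^{(t)}$ be the multiplicity function of $(A,B_0+tB_1)$. For $t>1$, set
$$m'=m^{(1)}-(1-t^{-2})\,m^{(0)}-t^{-2}m^{(t)}.$$
By (6), the moments of $m'$ of orders $0,1,2$ vanish. For large $t$, the matrix $B_0+tB_1$ has an eigenvalue shared by neither $B_0$ nor $B_0+B_1$, so $m'\ne0$.

For small $\varepsilon>0$, the function $m_{\boldsymbol f,\boldsymbol\lambda}-\varepsilon m'$ is nonnegative. By Lemma 3.3 it is the weighted graph of a family, which is not equivalent to $(\boldsymbol f,\boldsymbol\lambda)$. By (2) and (4), the two families have the same proximal averages once an additive constant is adjusted. ■

**Example 5.2** Suppose that each $f_i$ is a polynomial or is piecewise linear-quadratic with finitely many pieces. Then the family is identifiable if and only if $G$ does not contain two distinct parallel lines.

*Proof.* The set $G$ is covered by finitely many irreducible algebraic curves, each with exactly one real point on every line $x+v=y$. An irreducible spectral polynomial $Q$ whose zero set lies in $G$ must define one of them. Since $Q$ has $\deg Q$ distinct zeros on almost every such line, $\deg Q=1$. ■

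This accounts for both tests in Section 1.

## 6 Pairs of Functions and Finitely Many Parameters

By Corollary 4.3, the whole curve of proximal averages distinguishes inequivalent equally weighted pairs. We now determine which parts of the curve do so. The obstruction is that the parameters are projectively equivalent to part of a geometric or an arithmetic progression. We write $\mathbb R_+^2$ and $\mathbb R_{++}^2$ for the closed and the open positive quadrant.

**Definition 6.1 (resonance)** *A set $S\subseteq\,]0,+\infty[$ is* resonant *if there are linearly independent $\beta,\tau\in\mathbb R^2$ and integers $(n_\mu)_{\mu\in S}$ such that one of the following holds.*

(G) *$\beta,\tau\in\mathbb R_+^2$, and there is $\rho>1$ with $\ell_\mu(\beta)=\rho^{n_\mu}\ell_\mu(\tau)$ for all $\mu\in S$.*

(A) *$\tau\in\mathbb R_{++}^2$, and $\ell_\mu(\beta)=n_\mu\ell_\mu(\tau)$ for all $\mu\in S$.*

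For distinct $\mu_1,\dots,\mu_4$ and integers $n_1<\dots<n_4$, we shall use the Laurent polynomial
$$\chi(\zeta)=\det\big(1,\ \mu_j,\ \zeta^{n_j},\ \mu_j\zeta^{n_j}\big)_{1\le j\le4}.\tag{12}$$
It is nonzero, since the coefficient of $\zeta^{n_3+n_4}$ is $(\mu_2-\mu_1)(\mu_4-\mu_3)$.

**Lemma 6.2** *Every set of at most four parameters is resonant.*

*Proof.* It is enough to treat $\mu_1<\dots<\mu_4$. For $0<a<b$, set $\theta_{a,b}(\mu)=\ln\frac{a+\mu}{b+\mu}$ and
$$\Theta(a,b)=\left(\frac{\theta_{a,b}(\mu_j)-\theta_{a,b}(\mu_1)}{\theta_{a,b}(\mu_4)-\theta_{a,b}(\mu_1)}\right)_{j=2,3}.$$
If $\Theta(a,b)=\Theta(a',b')$, then $\theta_{a,b}-c\,\theta_{a',b'}$ takes one value at all four points, for some $c>0$. By Rolle's theorem, the polynomial
$$(b-a)(a'+\mu)(b'+\mu)-c\,(b'-a')(a+\mu)(b+\mu)$$
has three zeros. So it vanishes, and $(a,b)=(a',b')$.

Thus $\Theta$ is continuous and injective. By invariance of domain, its range is open and contains a rational point $\Theta(a,b)$. Then (G) holds with $\beta=e^{-\theta_{a,b}(\mu_1)}(a,1)$ and $\tau=(b,1)$. ■

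**Lemma 6.3** *Suppose that $S$ has at least four elements and that $(n_\mu)_{\mu\in S}$ are distinct integers. Let $(b_k)_{k\in\mathbb Z}$ and $(t_k)_{k\in\mathbb Z}$ be sequences in $\mathbb R^2$ with strictly increasing coordinates such that*
$$(\forall\mu\in S)(\forall k\in\mathbb Z)\qquad\ell_\mu(b_k)=\ell_\mu(t_{k+n_\mu}).\tag{13}$$
*Then $S$ is resonant.*

*Proof.* Select four parameters and regard (13) as a linear system over the Laurent polynomials in the shift operator $E$. Multiplying by the adjugate matrix shows that $\chi(E)$ annihilates $w_k=(b_k,t_k)$. Hence $w_k=\sum_\zeta\zeta^kW_\zeta(k)$, a finite sum with nonzero vector polynomials $W_\zeta$. By linear independence, each summand solves (13). We apply Fact 3.5 to each coordinate of $w_{k+1}-w_k$.

Suppose first that $\rho=\max|\zeta|>1$. Then $\rho$ occurs among the $\zeta$, and the leading coefficient $(\beta,\tau)$ of $W_\rho$ belongs to $\mathbb R_+^4\smallsetminus\{0\}$. Comparing leading coefficients in (13) gives $\ell_\mu(\beta)=\rho^{n_\mu}\ell_\mu(\tau)$. Both vectors are therefore nonzero, and they are independent because the $n_\mu$ are distinct. So (G) holds. If $\min|\zeta|<1$, apply the same argument to $(-w_{-k})$ and $(-n_\mu)$.

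Now suppose that every $|\zeta|=1$. Applying Fact 3.5 in both directions shows that each coordinate of the real polynomial $W_1$ has odd degree and a positive leading coefficient. All derivatives of $W_1$ solve (13). The one of degree one must therefore have the form $(k\tau+b,\,k\tau+t)$, where $\tau\in\mathbb R_+^2\smallsetminus\{0\}$ and $\beta=b-t$ satisfies $\ell_\mu(\beta)=n_\mu\ell_\mu(\tau)$. Again $\beta$ and $\tau$ are independent. If $\deg W_1=1$, then $\tau\in\mathbb R_{++}^2$ and (A) holds.

Otherwise, $W_1$ or one of its derivatives has degree three. Write its second component as $\xi(k)\tau+\eta(k)\beta$, so that $\deg\xi=3>\deg\eta$. Dividing (13) by $\ell_\mu(\tau)$, we see that for each $k$ the polynomial
$$n\mapsto\xi(k+n)+n\,\eta(k+n)$$
agrees with an affine function at four points. Its degree is at most three, so it is affine. Thus $\xi''(k+n)+2\eta'(k+n)+n\eta''(k+n)=0$ identically. This forces $\eta''=0$ and makes $\xi''$ constant, a contradiction. ■

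**Theorem 6.4 (determining sets of parameters)** *Let $S\subseteq\,]0,+\infty[$. There exist inequivalent equally weighted pairs $\boldsymbol f,\boldsymbol g\in\Gamma(\mathbb R)^2$ with $p_\mu(\boldsymbol f)=p_\mu(\boldsymbol g)$ for all $\mu\in S$ if and only if $S$ is resonant.*

*Proof.* "$\Rightarrow$": By Lemma 6.2, we may assume that $S$ has at least four elements. Replace $V_1f_1,V_1f_2$ by their minimum and maximum, do the same for $\boldsymbol g$, and adjust constants using Proposition 3.2. By (5), we then have $V_sf_1\le V_sf_2$ and $V_sg_1\le V_sg_2$ for all $s>0$.

Call a connected component of $\operatorname{gra}\partial f_i\smallsetminus\operatorname{gra}\partial g_i$ an *$i$-gap*. For every $s>0$, the map $\ell_s$ sends the $i$-gaps, in their order along the graph, onto the components of $\{V_sf_i\ne V_sg_i\}$. For $\mu\in S$ we have
$$V_\mu f_1-V_\mu g_1=V_\mu g_2-V_\mu f_2.\tag{14}$$
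Hence $\ell_\mu(\sigma_\mu J)=\ell_\mu(J)$ defines an increasing bijection $\sigma_\mu$ from the $1$-gaps onto the $2$-gaps. Gaps exist because the pairs are inequivalent. We claim that
$$\sigma_\mu J\ne\sigma_{\mu'}J\quad\text{for every 1-gap }J\text{ and all distinct }\mu,\mu'\in S.\tag{15}$$

Suppose that both equal $J'$. Corresponding finite endpoints of $J$ and $J'$ have the same images under $\ell_\mu$ and $\ell_{\mu'}$, so they coincide. Hence $\ell_s(J)=\ell_s(J')$ for all $s>0$. On the connected set $\Omega=\{(y,s)\mid s>0,\ y\in\ell_s(J)\}$, the functions $V_sf_1-V_sg_1$ and $V_sg_2-V_sf_2$ do not vanish. By (14) they have the same sign. Thus, throughout $\Omega$, either
$$V_sg_1<V_sf_1\le V_sf_2<V_sg_2,$$
or the same holds with $\boldsymbol f$ and $\boldsymbol g$ interchanged.

In the first case take $(x,v)\in J$. In the second, take $(x,v)\in\operatorname{gra}\partial g_1$ strictly between the ends of $J$. Then $(x+sv,s)\in\Omega$ for all $s>0$, and Fact 3.1(ii) gives
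$$4\,\frac{d}{ds}\Delta(x+sv,s)=\sum_{i=1}^2\big(V_sg_i(x+sv)-v\big)^2-\sum_{i=1}^2\big(V_sf_i(x+sv)-v\big)^2.$$
This is strictly positive in the first case and strictly negative in the second. But $\Delta$ vanishes at both $s=\mu$ and $s=\mu'$. This proves (15).

An unbounded gap would have the same image under every $\sigma_\mu$, so all gaps are bounded. Define the *size* of an $i$-gap $J$ with endpoints $(x,v)$ and $(x',v')$ as
$$\big|(f_i-g_i)(x')-(f_i-g_i)(x)\big|=\int_{\ell_s(J)}|V_sf_i-V_sg_i|>0.$$
The equality holds for every $s>0$ by Fact 3.1(i). By (14), each $\sigma_\mu$ preserves sizes.

Fix a size that occurs. A bounded part of a graph contains only finitely many gaps of this size. By (15), there is no first or last one. So the $1$-gaps and the $2$-gaps of this size can each be indexed increasingly by $\mathbb Z$, and the $\sigma_\mu$ act as shifts by distinct integers $n_\mu$. The lower endpoints $b_k$ and $t_k$ of these gaps satisfy (13).

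The endpoints of a gap differ in both coordinates, since otherwise the segment joining them would lie in both graphs. Thus $(b_k)$ and $(t_k)$ have strictly increasing coordinates, and Lemma 6.3 applies.

"$\Leftarrow$": We define affine maps $T$ and $R$, a point $z_0$, and a cone $K\subseteq\mathbb R_+^2$.

- In case (G), let $T$ and $R$ be linear, with $T\beta=\rho\beta$, $T\tau=\rho^{-1}\tau$, $R\beta=\tau$, and $R\tau=\beta$. Put $z_0=\beta-\tau$ and $K=\mathbb R_+\beta+\mathbb R_+\tau$.
- In case (A), let $Tz=z+\tau$ and $Rz=z-\beta$. Put $z_0=0$ and $K=\mathbb R_+^2$.

The linear parts of $T$ and $R$ preserve $K$. For $\mu\in S$, the map $RT^{n_\mu}$ preserves $\ell_\mu$. On each line $\ell_\mu=y$ it acts as $v\mapsto\epsilon v+\text{constant}$, where $\epsilon$ is its determinant: $-1$ in case (G) and $+1$ in case (A).

Set $z_k=T^kz_0$ and note that $z_1-z_0\in\operatorname{int}K$. Choose a vector $u$ close to $(z_1-z_0)/3$ but not parallel to it. Let $C$ be the union of the images of $[z_0,z_1]$ under all $T^k$. Let $C'$ be the corresponding union for the broken line through $z_0,\ z_0+u,\ z_1-u,\ z_1$.

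The curves $C,C',RC,RC'$ have their edge directions in $\operatorname{int}K$, and $\ell_1$ maps each of them onto $\mathbb R$. They are therefore the subdifferential graphs of functions $h,\tilde h,k,\tilde k\in\Gamma(\mathbb R)$, respectively. Each broken line is symmetric about the midpoint of the segment that it replaces, so $\int v\,dx$ is the same along both. We may thus arrange that $h=\tilde h$ at the abscissas of all $z_j$, and that $k=\tilde k$ at the abscissas of all $Rz_j$.

For $\mu\in S$, the map $RT^{n_\mu}$ sends $C$ onto $RC$ and $C'$ onto $RC'$. Hence $V_\mu k-V_\mu\tilde k=\epsilon(V_\mu h-V_\mu\tilde h)$. It follows that
$$e_\mu k-e_\mu\tilde k=\epsilon\,(e_\mu h-e_\mu\tilde h),$$
since both sides vanish at $\ell_\mu(z_0)=\ell_\mu(Rz_{n_\mu})$. By (2), $p_\mu(h,k)=p_\mu(\tilde h,\tilde k)$ in case (G), and $p_\mu(h,\tilde k)=p_\mu(\tilde h,k)$ in case (A).

Finally, $C\cup C'$ lies in $\{s\beta+t\tau\mid s>0>t\}$ in case (G), and in $\{s\beta+t\tau\mid|s|<\frac12\}$ in case (A). So it is disjoint from its image under $R$. Since $C\ne C'$, the pairs are inequivalent. ■

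**Corollary 6.5 (four versus five)** *Let $\mu_1,\dots,\mu_4>0$ be distinct. Then the following hold for equally weighted pairs in $\Gamma(\mathbb R)$.*

(i) *Some inequivalent pairs have the same proximal averages at $\mu_1,\dots,\mu_4$.*

(ii) *If $\mu_5>0$ is transcendental over $\mathbb Q(\mu_1,\dots,\mu_4)$, then any two pairs with the same proximal averages at $\mu_1,\dots,\mu_5$ are equivalent.*

*Proof.* (i): Combine Lemma 6.2 and Theorem 6.4.

(ii): By Theorem 6.4, we must rule out resonance. Suppose that the five parameters are resonant, and let $\mathbb F\subset\mathbb C$ be the algebraic closure of $\mathbb Q(\mu_1,\dots,\mu_4)$. The map $\mu\mapsto\ell_\mu(\beta)/\ell_\mu(\tau)$ is a Möbius transformation, so the $n_\mu$ are distinct. In case (G), $\rho$ is a zero of (12), and so $\rho\in\mathbb F$. In both cases, therefore, the transformation sends all five parameters into $\mathbb F$. Since it preserves cross ratios, $\mu_5\in\mathbb F$, a contradiction. ■

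**Example 6.6** The set $\{1,2,3,4,\pi\}$ is not resonant. Every finite set of rational parameters is resonant: take $\tau=(1,1)$ and $\beta=(N,0)$ in (A), for a suitable integer $N$. The set $\{2^k\mid k\in\mathbb Z\}$ is resonant too: take $\beta=(0,1)$ and $\tau=(1,0)$ in (G). With Corollary 4.3, this shows that accumulation at $0$ and $+\infty$ does not suffice in Theorem 4.2(ii).

**Remark 6.7 (X-rays)** Gardner and McMullen [6] proved that parallel X-rays in a finite set of directions determine planar convex bodies unless the directions are among the edge directions of an affinely regular polygon. In their problem, four generic directions suffice. The idea of matching components of a symmetric difference by their areas is theirs. Here (15) excludes finite configurations, and the polygons give way to infinite sequences on a hyperbola or on two parallel lines. We do not know whether finitely many parameters can replace the whole curve for triples.

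## 7 Generic Families in Euclidean Space

We return to $X=\mathbb R^d$. For $d\ge2$ there are further exceptions. For instance, [1, Corollary 7.3] gives $p_\mu(\iota_K,\iota_{K^\ominus})=\mu^{-1}\mathsf q$ for the indicator functions of any nonempty closed convex cone $K$ and its polar. We do not classify the exceptions, but we show that they are rare. A result in the same spirit for X-rays of convex bodies is proved in [15].

Fix a nonzero $\psi\in C_c^\infty(X)$ that vanishes near $0$ and satisfies $\|\nabla^2\psi\|\le\frac14$. Set $\Psi=\frac12\operatorname{Id}+\nabla\psi$. For an open ball $U$ and an integer $N\ge1$, let $\mathcal O(U,N)$ consist of those $u\in\mathcal E$ for which there are $y\in U$ and $r\in\,]0,1/N[$ with
$$\max_{\|w\|\le N}\Big\|\frac{\nabla u(y+rw)-\nabla u(y)}{r}-\Psi(w)\Big\|<\frac1N.\tag{16}$$

**Lemma 7.1** *$\mathcal O(U,N)$ is open and dense in $\mathcal E$.*

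*Proof.* Convergence in $\mathcal E$ implies locally uniform convergence of gradients, which gives openness.

By mollifying and taking convex combinations with $\mathsf q/2$, it suffices to approximate a smooth $u$ with $\varepsilon\operatorname{Id}\preceq\nabla^2u\preceq(1-\varepsilon)\operatorname{Id}$, where $\varepsilon>0$. We may assume that $0\in U$. Put $H=\nabla^2u(0)$. Take a smooth $\vartheta\colon\mathbb R\to[0,1]$ that equals $1$ on $]{-\infty},-2]$ and $0$ on $[-1,+\infty[$, and set
$$\vartheta_\delta(y)=\vartheta(\delta\ln\|y\|),\qquad u_\delta(y)=u(y)+\tfrac12\vartheta_\delta(y)\big\langle(\tfrac12\operatorname{Id}-H)y,y\big\rangle.$$
The function $\vartheta_\delta$ is supported in the ball of radius $e^{-1/\delta}$, and $\|y\|\,\|\nabla\vartheta_\delta\|+\|y\|^2\|\nabla^2\vartheta_\delta\|=O(\delta)$. On that ball, uniformly as $\delta\to0^+$,
$$\nabla^2u_\delta=(1-\vartheta_\delta)H+\tfrac12\vartheta_\delta\operatorname{Id}+o(1).$$
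Thus $u_\delta\in\mathcal E$ for small $\delta$, $u_\delta\to u$, and $\nabla^2u_\delta(0)=\frac12\operatorname{Id}$. For small $r>0$, the function $u_\delta+r^2\psi(\cdot/r)$ belongs to $\mathcal O(U,N)$, and it tends to $u_\delta$ as $r\to0^+$. ■

**Theorem 7.2 (generic identifiability)** *There is a dense $G_\delta$ set $\mathcal R\subseteq\Gamma(\mathbb R^d)$ such that every family whose members belong to $\mathcal R$ is identifiable.*

*Proof.* Let $\mathcal R$ consist of those $f$ for which $e_1f\in\mathcal O(U,N)$ for all $N$ and all balls $U$ with rational centre and radius. The set $\mathcal E$ is closed in $C(X)$, hence completely metrizable. So $\mathcal R$ is a dense $G_\delta$ set by Lemma 7.1 and Fact 3.1(iii).

Suppose that every $f_i\in\mathcal R$ and that $\Delta\equiv0$ in (1). Let $Y$ be the complement of the boundaries of the closed sets $\{V_1h_k=V_1h_{k'}\}$. It is open and dense. Take a rational ball $U$ with $\overline U\subset Y$. On a neighbourhood of $\overline U$, any two of the $V_1h_k$ agree either everywhere or nowhere. Fix $i$, and put
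$$I=\{k\mid V_1h_k=V_1f_i\text{ on }U\},\qquad c_I=\sum_{k\in I}c_k.$$
We show that $c_I=0$.

Choose $y_N\in U$ and $r_N\to0^+$ that satisfy (16) for $u=e_1f_i$. The maps
$$\Psi_{k,N}(w)=r_N^{-1}\big(V_1h_k(y_N+r_Nw)-V_1h_k(y_N)\big)$$
are nonexpansive and vanish at $0$. Along a subsequence, $y_N\to\bar y\in\overline U$ and $\Psi_{k,N}\to\Psi_k$ locally uniformly. For $k\in I$ we have $\Psi_k=\Psi$. Put $v_k=V_1h_k(\bar y)$ and $\bar v=V_1f_i(\bar y)$. Then $v_k=\bar v$ exactly when $k\in I$.

Fix $(w,s)\in X\times\mathbb R$. For large $N$, let $v_{k,N}=V_{1+r_Ns}h_k(y_N+r_Nw)$. By Fact 3.1(i)&(ii),
$$v_{k,N}=V_1h_k\big(y_N+r_N(w-sv_{k,N})\big)\quad\text{and}\quad v_{k,N}\to v_k.$$
Since $\nabla_y\Delta\equiv0$, we have $\sum_kc_k\Psi_{k,N}(w-sv_{k,N})=0$. In the limit,
$$\sum_kc_k\Psi_k(w-sv_k)=0.$$
Apply $\prod_{k\notin I}(\partial_s+\langle v_k,\nabla_w\rangle)$ in the sense of distributions. This removes every term with $k\notin I$ and leaves
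$$c_I\prod_{k\notin I}\langle v_k-\bar v,\nabla\rangle\,\Psi=0.$$
Applying the Laplacian removes the linear part of $\Psi$. By the Fourier transform, no nonzero scalar differential operator with constant coefficients annihilates the nonzero compactly supported map $\nabla\psi$. Therefore $c_I=0$.

Since $i$ was arbitrary, $\nu_y$ has no positive atom for $y\in U$. Its total mass is zero, so $\nu_y=0$. By density and continuity, $\nu_y=0$ for every $y$, i.e., $m=0$. ■

**Corollary 7.3 (recovery of the functions)** *Let $d\ge2$ and $n\ge1$. Every $\boldsymbol f$ in a dense $G_\delta$ subset of $\Gamma(\mathbb R^d)^n$ has the following property. If $\boldsymbol\lambda$ is any vector of weights and $(\boldsymbol g,\boldsymbol\kappa)$ is any family with $p_\mu(\boldsymbol g,\boldsymbol\kappa)=p_\mu(\boldsymbol f,\boldsymbol\lambda)$ for all $\mu>0$, then each $g_j$ differs by a constant from exactly one $f_i$, and the weights $\kappa_j$ that belong to $f_i$ add up to $\lambda_i$.*

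*Proof.* Let $Z(\boldsymbol f)$ be the open set on which the $V_1f_i$ are pairwise distinct. For $a,b\in\mathbb Q^d$, the set of $\boldsymbol f$ for which a path in $Z(\boldsymbol f)$ joins $a$ to $b$ is open.

This set is also dense. Indeed, mollify the $e_1f_i$ and add small linear functions. By Sard's theorem, these can be chosen so that $0$ is a regular value of every difference of two gradients, and is not its value at $a$ or $b$. The complement of $Z(\boldsymbol f)$ is then closed and discrete, so $Z(\boldsymbol f)$ is path connected because $d\ge2$.

Intersect these countably many sets with $\mathcal R^n$. For $\boldsymbol f$ in the intersection, $Z(\boldsymbol f)$ is dense and connected. By Theorem 7.2, $(\boldsymbol g,\boldsymbol\kappa)$ is equivalent to $(\boldsymbol f,\boldsymbol\lambda)$. At each point of $Z(\boldsymbol f)$, the map $V_1g_j$ therefore agrees with exactly one $V_1f_i$. The index $i$ is locally constant, hence constant. By density, $V_1g_j=V_1f_i$ everywhere, so $g_j$ and $f_i$ differ by a constant. Equality of the weighted graphs gives the assertion about the weights. ■
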